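\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,theorem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theorembodyfont{\rm}
\newtheorem{example}[theorem]{Example}

\newcommand{\ebox}{\mbox{}\nobreak\hfill$\Box$}
\newenvironment{proof}{\noindent\textbf{PROOF.}}{\ebox\medskip}
\newcommand{\naf}{{\sim}}
\newcommand{\IF}{\leftarrow}
\newcommand{\True}[1]{#1^{\mathbf t}}
\newcommand{\False}[1]{#1^{\mathbf f}}
\newcommand{\Undef}[1]{#1^{\mathbf u}}
\newcommand{\Pot}[1]{#1^{\mathbf p}}
\newcommand{\Live}{\mathrm{Live}}
\newcommand{\Via}{\mathrm{Via}}
\newcommand{\Heads}{\mathrm{Heads}}
\newcommand{\PPAD}{\mathrm{PPAD}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\Sperner}{\textsc{Sperner}}

\begin{document}

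\title{Combining Partiality and Disjunctions:\\
Existence and Complexity of Locally Stable Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every normal logic program has a partial stable model, but a disjunctive
program may have none. This paper determines when the guarantee of a
three-valued model can be restored and what it costs. Firstly, it is shown
by Sperner's lemma that every finite ground disjunctive program without
integrity constraints has a \emph{locally stable model}. These models are
founded, they include the partial stable models, and they coincide with them
on normal and on stratified programs. Secondly, finding one is shown to be
$\PPAD$-complete for head-cycle-free programs and $\PPAD^{\NP}$-complete in
general. The lower bounds hold for every three-valued semantics that always
provides a model, makes the head of a rule true when its body is true, and
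assigns a minimal model to each program component whose inputs are two-valued.
We also obtain a syntactic class of programs for which partial stable models
themselves always exist and are $\PPAD$-complete to find. Thirdly, a program
with nine rules and one unary function symbol shows that no semantics of this
kind exists for infinite ground programs.
\end{abstract}

\section{INTRODUCTION}

Partial models give a meaning to a logic program even if some of its rules are
paradoxical. For normal programs the theory is in good order. The well-founded
model \cite{VRS91} is obtained by monotone iteration, much as in Kripke's
theory of truth \cite{Kripke75}. It is a partial stable model \cite{Prz90},
and for a finite ground program it is computable in polynomial time.
Przymusinski \cite{Prz91} extended partial stable models to disjunctive
programs. Janhunen, Niemel\"a, Seipel, Simons and You \cite{JNSSY} made this
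extension executable by unfolding first partiality and then disjunctions, so
that a solver for normal programs serves as the core engine. Among their
motives were the debugging of programs without stable models and reasoning by
cases in the presence of a paradox. However, they also recall that a
disjunctive program may lack partial stable models altogether. The guarantee
that makes partiality attractive is thus lost when disjunctions are admitted.

We ask whether the loss is due to one particular definition or to the
combination of partiality and disjunction as such. To make the question
precise, we impose two weak requirements on a three-valued interpretation.
A rule with a true body must have a true head atom. And a component of the
program whose inputs are all true or false must be evaluated to one of its
minimal models. An interpretation meeting both is called \emph{locally
correct}. Stable, partial stable and well-founded models are all locally
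correct. As in \cite{JNSSY}, rules have non-empty heads throughout. Our
answer has three parts.

\begin{itemize}
\item
Every finite ground program has a locally correct interpretation. In fact it
has a \emph{locally stable model}, which is a much stronger notion
(Theorem~\ref{thm:exist}). Locally stable models agree with partial stable
models on normal and on stratified programs, and the total ones are the stable
models. Every such model of the bottom part of a program extends to the whole
program.

\item
Finding a locally correct interpretation is $\PPAD$-complete for
head-cycle-free programs and $\PPAD^{\NP}$-complete for arbitrary finite ground
programs. The same holds for locally stable models
(Theorem~\ref{thm:complexity}). Here $\PPAD$ is the class which captures the
computation of Brouwer fixed points and Nash equilibria \cite{Pap94,CDT09}.

\item
With function symbols, a locally correct interpretation need not exist
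(Theorem~\ref{thm:infinite}).
\end{itemize}

The second and third results do not depend on our choice of semantics. Unless
all problems in $\PPAD$ are solvable in polynomial time, no polynomial-time
construction, such as the one behind the well-founded model, produces locally
correct interpretations for disjunctive programs. This remains true when the
only disjunctive rules are facts with two atoms. The results also say something
about Przymusinski's semantics. If disjunctions are used only for splitting a
case, then a finite program always has a partial stable model, and finding one
is $\PPAD$-complete (Theorem~\ref{thm:case}). To our knowledge, partial stable
models have not been related to $\PPAD$ before.

We proceed as follows. Section~\ref{sec:defs} fixes the terminology.
Section~\ref{sec:models} introduces locally stable models and proves their
existence, and Section~\ref{sec:complexity} settles the complexity. In
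Section~\ref{sec:unfold} the new models are unfolded into total stable models,
so that the method of \cite{JNSSY} applies to them. Infinite programs are
treated in Section~\ref{sec:infinite}, and Section~\ref{sec:conclusions}
concludes.

Some remarks on earlier work are in order. The refinements studied by Eiter,
Leone and Sacc\`a \cite{ELS97} select among partial stable models and inherit
their non-existence. So do the stable fixpoints of \cite{HAB22} that
characterize these models. Existence has been obtained in several other ways.
One may shift head atoms into rule bodies, but a disjunctive fact can then be
left undefined. One may derive a set of disjunctions instead of a model
\cite{BD99}. One may also let atoms be believed without being derived
\cite{SI95,Seipel97,AEFLM16}. For instance, $a\IF\naf a,\naf b$ has a
semi-stable model in which $b$ is believed although no rule has $b$ in its
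head. Brouwer's theorem has been used to obtain stable models of normal
programs with truth values in $[0,1]$ \cite{MO12}.

Our use of components follows the module theory of \cite{JOTW09}, and their
dependence on the model resembles weak stratification \cite{PP90}. The
labelling in Lemma~\ref{lem:fix} is in the tradition of Scarf \cite{Scarf67}.
The lower bounds owe most to the \textsc{Pure-Circuit} problem of Deligkas,
Fearnley, Hollender and Melissourgos \cite{DFHM24}. We observe that one
disjunctive fact implements their \textsc{purify} gate, and we combine their
sampling and feedback argument with the saturation technique of Eiter and
Gottlob \cite{EG95}.

\section{DEFINITIONS AND NOTATIONS}
\label{sec:defs}

A \emph{program} $P$ over a set of atoms $V$ is a set of rules $A\IF B,\naf C$,
where $A,B,C\subseteq V$ are finite and $A\neq\emptyset$. The head $A$ is read
as a disjunction and the body $B\cup\naf C$ as a conjunction. Except in
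Section~\ref{sec:infinite}, both $P$ and $V$ are finite. We write $\Heads(R)$
for the union of the heads of a set of rules $R$.

A program is \emph{normal} if all heads are singletons, and \emph{positive} if
$\naf$ does not occur in it. It is \emph{head-cycle-free} \cite{BD94} if no two
distinct atoms of one head are reachable from each other along edges leading
from positive body atoms to head atoms. It is \emph{stratified} if atoms can be
given levels so that the head atoms of each rule share a level which is at
least the levels in $B$ and greater than the levels in $C$.

\subsection{PARTIAL STABLE MODELS}

A \emph{partial interpretation} $M$ partitions $V$ into the sets $\True M$,
$\Undef M$ and $\False M$ of true, undefined and false atoms. We put
$\Pot M=\True M\cup\Undef M$ and call true and false atoms \emph{defined}.
We say that $M'$ \emph{extends} $M$ if every atom defined in $M$ has the same
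value in $M'$. A \emph{total} interpretation has no undefined atoms and is
identified with its set of true atoms. Negation exchanges true and false. A set
of literals is true if all its members are true, false if some member is false,
and undefined otherwise. A rule is \emph{live} if its body is not false, and
$\Live(M)$ is the set of live rules of $P$.

For $X\subseteq V$, the reduct $P^X$ consists of the rules $A\IF B$ such that
$A\IF B,\naf C$ is in $P$ and $C\cap X=\emptyset$. The set $X$ is a
\emph{stable model} if it is a minimal model of $P^X$. We call $M$ a
\emph{partial model} if $\True M\models P^{\Pot M}$ and
$\Pot M\models P^{\True M}$, and \emph{founded} if $\True M$ is a minimal model
of $P^{\Pot M}$. Written in two-valued terms, the definition of \cite{Prz91}
says that a partial model $M$ is a \emph{partial stable model} if
$(\True M,\Pot M)$ is componentwise minimal among the pairs $(X,Y)$ with
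\[
X\subseteq Y,\qquad X\models P^{\Pot M},\qquad Y\models P^{\True M}.
\]
A set $U\subseteq V$ is \emph{unfounded} w.r.t.\ $M$ if each rule
$A\IF B,\naf C$ whose head meets $U$ satisfies one of the following:
\begin{center}
UF1: its body is false;\quad
UF2: $B\cap U\neq\emptyset$;\quad
UF3: $(A-U)\cap\Pot M\neq\emptyset$.
\end{center}
If UF1 and UF2 suffice for all these rules, then $U$ is \emph{strongly
unfounded}. The next lemma is a variant of a characterization in \cite{ELS97}.
It does not need finiteness.

\begin{lemma}
\label{lem:psm}
A partial model $M$ is partial stable if and only if it is founded and no
non-empty subset of $\Undef M$ is unfounded.
\end{lemma}

\begin{proof}
A smaller pair $(X,Y)$ with $X\neq\True M$ exists exactly when $M$ is not
founded, since $Y=\Pot M$ may be taken. Any other smaller pair has the form
$(\True M,\Pot M-U)$ with $\emptyset\neq U\subseteq\Undef M$. The set
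$\Pot M-U$ satisfies the rules of $P^{\True M}$ whose heads miss $U$, because
$\Pot M$ does. It satisfies the remaining ones exactly when $U$ is unfounded.
\end{proof}

A set of rules is \emph{derivable} if it can be listed so that each positive
body atom of each rule occurs in the head of an earlier rule. A union of
derivable sets is derivable, and forward chaining finds the greatest derivable
subset of any set of rules.

\begin{lemma}
\label{lem:derivable}
If $M$ is founded, then the set $T$ of rules whose bodies are true in $M$ is
derivable, and $\True M\subseteq\Heads(T)$.
\end{lemma}

\begin{proof}
Let $T'$ be the greatest derivable subset of $T$, and let
$X=\True M\cap\Heads(T')$. A rule with $B\subseteq X$ and
$C\subseteq\False M$ lies in $T$ and can be appended to a listing of $T'$.
So it lies in $T'$. Its head meets $\True M$ and therefore $X$. Thus
$X\models P^{\Pot M}$, and $X=\True M$ by minimality. Now the same argument
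puts every rule of $T$ into $T'$.
\end{proof}

\subsection{COMPONENTS}

The \emph{graph} of a set of rules $R$ has the vertex set $V$. Each rule
$A\IF B,\naf C$ of $R$ contributes an edge from every atom of $A\cup B$ to
every atom of $A$. Negative literals contribute nothing. The \emph{components}
of $R$ are the strongly connected components of this graph. Every head lies
within one component $S$, and $R_S$ denotes the set of rules of $R$ with heads
in $S$. A rule $A\IF B,\naf C$ of $R_S$ is divided into its
\[
\text{\emph{core}}\quad A\IF B\cap S
\qquad\text{and its \emph{condition}}\quad (B-S)\cup\naf C .
\]
Both notions are relative to $R$. A component is thus a positive program whose
rules are switched on and off by their conditions.

\begin{lemma}
\label{lem:comp}
Let $R'\subseteq R$.
\begin{enumerate}
\item[(a)]
Each component of $R'$ lies within a component of $R$. For a rule of $R'$, its
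condition in $R$ is a subset of its condition in $R'$.
\item[(b)]
If $S$ is a component of $R$ and $R_S\subseteq R'$, then $S$ is a component of
$R'$ with the same rules, cores and conditions.
\end{enumerate}
\end{lemma}

\begin{proof}
The graph of $R'$ is a subgraph of that of $R$, which gives (a). A path between
two atoms of $S$ stays in $S$, so its edges come from $R_S$. Hence $S$ is
strongly connected in the graph of $R'$, and (b) follows from (a).
\end{proof}

\subsection{TOTAL SEARCH PROBLEMS}

A colouring of the grid $\{0,\dots,7\}^n$, $n\geq 1$, with the colours
$0,\dots,n$ is \emph{valid} if it obeys two boundary rules. If some coordinate
of $x$ is $0$, the colour of $x$ is the largest $i$ with $x_i=0$. If no
coordinate is $0$ but some coordinate is $7$, the colour is $0$. The remaining
points are \emph{interior} and may have any colour. A \emph{solution} is a
sequence of points $x^0,\dots,x^n$ such that $x^k$ has colour $k$ and any two
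of the points differ by at most $1$ in each coordinate. The problem \Sperner\
asks for a solution of a valid colouring given by a Boolean circuit.

\begin{theorem} {\bf \cite{CDT09}}
\label{thm:sperner}
Every valid colouring has a solution, and \Sperner\ is $\PPAD$-complete.
\end{theorem}

The first claim is a form of Sperner's lemma. In \cite{CDT09} the problem
appears as the high-dimensional \textsc{Brouwer} problem with side length $8$.

A \emph{SAT gate} is given by a set of clauses $D(b,w)$. On input bits $b$ it
outputs $1$ if and only if some $w$ satisfies $D(b,w)$. Polynomial-time
computations with an $\NP$ oracle can be compiled into circuits with such
gates. We write $\Sperner^{\NP}$ for the version of \Sperner\ in which the
circuit may contain them. We define $\PPAD^{\NP}$ as the class of search
problems reducible to $\Sperner^{\NP}$ in polynomial time with an $\NP$ oracle.
It is a class of total problems at the second level of the polynomial hierarchy
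(cf.\ \cite{KKMP21}). Our hardness reductions use no oracle.

\section{LOCALLY STABLE MODELS}
\label{sec:models}

This section first states the two weak requirements and then defines a
semantics which satisfies them. After comparing it with partial stable
semantics, we prove the existence theorem and draw a consequence for query
answering.

\subsection{DEFINITION AND BASIC PROPERTIES}

\begin{definition}[Local correctness]
A partial interpretation $M$ is \emph{locally correct} for $P$ if the following
hold.
\begin{description}
\item[\textnormal{C1:}]
Every rule with a true body has a true head atom.
\item[\textnormal{C2:}]
Let $S$ be a component of $P$ such that all atoms in the conditions of $P_S$
are defined. Then all atoms of $S$ are defined, and $\True M\cap S$ is a minimal
model of the cores of those rules of $P_S$ whose conditions are true.
\end{description}
\end{definition}

Local correctness is deliberately weak, as it is meant for lower bounds. It
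even permits an atom to be true for no reason if one of its inputs is
undefined. For the positive results we ask for much more.

\begin{definition}[Locally stable model]
A partial interpretation $M$ is a \emph{locally stable model} of $P$ if the
following hold.
\begin{description}
\item[\textnormal{L1:}]
$M$ is a founded partial model of $P$.
\item[\textnormal{L2:}]
No non-empty subset of $\Undef M$ is strongly unfounded.
\item[\textnormal{L3:}]
If a component $S$ of $\Live(M)$ contains an undefined atom, then some rule of
$\Live(M)_S$ has an undefined condition in $\Live(M)$.
\end{description}
\end{definition}

By Lemma~\ref{lem:psm}, true atoms are justified exactly as in a partial stable
model. Only the treatment of undefined atoms is relaxed, and only in components
which receive an undefined input. The definition is insensitive to rules with
false bodies.

\begin{example}
\label{ex:three}
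The program
$\{a\lor b\lor c\IF;\ a\IF\naf b;\ b\IF\naf c;\ c\IF\naf a\}$
has no partial stable model \cite{JNSSY}. Make $a$ true and leave $b$ and $c$
undefined. The reduct by $\Pot M$ is the disjunctive fact, of which $\{a\}$ is
a minimal model, and L1 holds. The fact satisfies neither UF1 nor UF2, so L2
holds. The only component has the live rule $a\IF\naf b$ with an undefined
condition, so L3 holds. The model is not partial stable because $\{c\}$ is
unfounded by UF3.
\ebox
\end{example}

\begin{proposition}
\label{prop:basic}
For every finite program the following hold.
\begin{enumerate}
\item[(a)] Every partial stable model is locally stable.
\item[(b)] Every locally stable model is locally correct.
\item[(c)] The total locally stable models are the stable models.
\item[(d)] If the program is normal or stratified, then its locally stable
models are its partial stable models.
\end{enumerate}
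\end{proposition}

\begin{proof}
(a) Lemma~\ref{lem:psm} gives L1 and L2. Let $S$ be a component of $\Live(M)$
whose live rules all have true conditions, and put $U=S\cap\Undef M$. Consider
a rule whose head meets $U$. If neither UF1 nor UF2 applies, then the rule
belongs to $\Live(M)_S$ and its body is true. So it has a true head atom, and
UF3 applies. Thus $U$ is unfounded and hence empty.

(b) C1 follows from L1. Let $S$ be as in C2, and suppose that it contains an
undefined atom. Order the components of $\Live(M)$ topologically, and take the
first one, $S'$, that lies within $S$ and contains an undefined atom. By L3,
some live rule of $S'$ has an undefined condition. Its negative literals and its
positive body atoms outside $S$ are defined. So it has an undefined positive
body atom in $S-S'$, which contradicts the choice of $S'$.

By C1, the set $\True M\cap S$ satisfies the cores mentioned in C2. If a proper
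subset $X$ did so too, then $(\True M-S)\cup X$ would be a model of
$P^{\Pot M}$, since the heads of all rules outside $P_S$ miss $S$. This
contradicts foundedness.

(c) For a total interpretation L2 and L3 are vacuous, and L1 is stability.

(d) UF3 never applies to a normal rule whose head meets $U$. So the normal case
follows from (a) and Lemma~\ref{lem:psm}. For a stratified program, order the
components by level, and topologically within each level. Conditions then refer
only to earlier components. By C2 and induction every locally stable model is
total, and (a) and (c) apply.
\end{proof}

The inclusion in (a) can be proper even when partial stable models exist. For
$\{a\lor b\IF;\ a\IF;\ a\IF\naf x;\ x\IF\naf x\}$, the atom $b$ is false in the
partial stable model, while a locally stable model may also leave it undefined.

\subsection{EXISTENCE}

\begin{theorem}
\label{thm:exist}
Every finite program has a locally stable model.
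\end{theorem}

The plan of the proof is as follows. We define a map $f$ which answers a total
interpretation with a minimal model for each component. This map is neither
monotone nor antimonotone, and it may have no fixed point. The first lemma
supplies a substitute for a fixed point which every map possesses. From it we
obtain a partial interpretation, and then make further atoms undefined until L1
holds. The difficulty is that the components in L3 depend on the model being
constructed. The second lemma provides components which can be controlled
during the construction.

\begin{lemma}
\label{lem:fix}
Let $V=\{1,\dots,n\}$. For every map $f:2^V\to 2^V$ there are sets
$J_0,\dots,J_n\subseteq V$ such that
\[
f(J_0)\ \subseteq\ J_k\ \subseteq\ f(J_0)\cup\dots\cup f(J_n)
\qquad\text{for all }k.
\]
\end{lemma}

\begin{proof}
The case $n=0$ is trivial. For $x\in\{0,\dots,7\}^n$, let
$J(x)=\{i\mid x_i\geq 2\}$. Colour the boundary as validity prescribes. Give an
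interior point $x$ the least colour $i\in f(J(x))$ with $x_i\leq 2$, and the
colour $0$ if there is no such $i$. Take a solution $x^0,\dots,x^n$ and put
$J_k=J(x^k)$.

For $i\geq 1$ we have $x^i_i\leq 2$, so all coordinates of all points $x^k$ are
at most $3$. As $x^0$ has colour $0$, it has no zero coordinate and is
interior. Hence $i\in f(J_0)$ implies $x^0_i=3$. Then $x^k_i\geq 2$, that is,
$i\in J_k$ for all $k$.

If $i\in J_k$, then $x^i_i\geq 1$. A boundary point of colour $i$ has $i$th
coordinate $0$. So $x^i$ is interior, and $i\in f(J_i)$.
\end{proof}

Call a set $R\subseteq P$ \emph{viable} for $M$ if it is derivable and none of
its rules has a condition in $R$ which is false in $M$.

\begin{lemma}
\label{lem:via}
For every partial interpretation $M$ there is a greatest viable set $\Via(M)$,
and it is computable in polynomial time. Moreover,
\begin{enumerate}
\item[(a)] if $M'$ extends $M$, then $\Via(M')\subseteq\Via(M)$, and
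\item[(b)] every live rule whose positive body is included in
$\Heads(\Via(M))$ belongs to $\Via(M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Conditions can only shrink when rules are added, by Lemma~\ref{lem:comp}(a).
Hence a union of viable sets is viable, and $\Via(M)$ exists. To compute it,
start with $R=P$. Repeatedly delete the rules whose conditions in $R$ are false,
and replace $R$ by its greatest derivable subset. By Lemma~\ref{lem:comp}(a),
no rule of $\Via(M)$ is ever deleted, and the final set is viable.

For (a), a condition which is false in $M$ is false in $M'$. So a set viable
for $M'$ is viable for $M$. For (b), adding the rule to $\Via(M)$ yields a
viable set.
\end{proof}

\noindent\textbf{PROOF OF THEOREM \ref{thm:exist}.}
A positive program has a model, as its heads are non-empty. Fix a function
$\sigma$ which selects a minimal model of each positive program. For a total
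interpretation $J$, define
\[
f(J)=\bigcup_{S}\ \sigma\bigl(\text{the set of cores of }\Via(J)_S\bigr),
\]
where $S$ ranges over the components of $\Via(J)$. The term for $S$ is a subset
of $S$, and $f(J)\subseteq\Heads(\Via(J))$. Take $J_0,\dots,J_n$ from
Lemma~\ref{lem:fix}.

For any $M$, call a component $S$ of $\Via(M)$ \emph{settled} if the conditions
of all rules of $\Via(M)_S$ are true in $M$. Otherwise call it \emph{open}. By
viability, an open component has a rule with an undefined condition.

\medskip\noindent\textbf{I. Construction.}
Define $M_0$ by $\True{M_0}=f(J_0)$ and
$\Pot{M_0}=f(J_0)\cup\dots\cup f(J_n)$. By Lemma~\ref{lem:fix}, every $J_k$
extends $M_0$.

We check that $\True{M_0}\models P^{\Pot{M_0}}$. Consider a rule whose body is
true in $M_0$. The body is true in $J_0$, and its positive part is included in
$f(J_0)\subseteq\Heads(\Via(J_0))$. So the rule belongs to $\Via(J_0)$ by
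Lemma~\ref{lem:via}(b). Its core is satisfied by $f(J_0)$, and hence its head
meets $f(J_0)$.

Given $M_i$ with $\True{M_i}\models P^{\Pot{M_i}}$, define $M_{i+1}$ as follows:
\begin{itemize}
\item
$\True{M_{i+1}}$ is a minimal model of $P^{\Pot{M_i}}$ included in
$\True{M_i}$;
\item
$\Pot{M_{i+1}}$ is $\Pot{M_i}$ together with $\Heads(\Via(M_i)_S)$ for all open
components $S$ of $\Via(M_i)$.
\end{itemize}
The reduct can only lose rules, so
$\True{M_{i+1}}\models P^{\Pot{M_{i+1}}}$. Each change makes a defined atom
undefined. After at most $n$ steps we therefore reach an interpretation $M$
which the step leaves unchanged. In particular, $M$ is founded.

Put $R=\Via(M)$. Every $J_k$ extends every $M_i$, which in turn extends $M$.
Thus Lemma~\ref{lem:via}(a) gives
\begin{equation}
\label{eq:chain}
\Via(J_k)\ \subseteq\ \Via(M_i)\ \subseteq\ R\qquad\text{for all $k$ and $i$}.
\end{equation}
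Consequently $\Pot M\subseteq\Heads(R)$, and $\Live(M)\subseteq R$ by
Lemma~\ref{lem:via}(b).

\medskip\noindent\textbf{II. A settled component $S$ of $R$ has no undefined
atom.}
Let $T\subseteq R$ be the set of rules whose bodies are true in $M$. We claim
that $T\cup R_S$ is viable for every $J_k$.

List $T$ first, using Lemma~\ref{lem:derivable}, and then the remaining rules
of $R_S$ in the order of a listing of $R$. Consider a positive body atom of a
rule of $R_S$. If it is outside $S$, then it is true and belongs to
$\Heads(T)$. If it is in $S$, then it occurs in the head of an earlier rule of
$R$, and that rule belongs to $R_S$. So $T\cup R_S$ is derivable. The rules of
$T$ have true bodies. By Lemma~\ref{lem:comp}(b), the rules of $R_S$ have the
same conditions as in $R$, and these are true. All of this persists in $J_k$,
which proves the claim.

Hence $R_S\subseteq\Via(J_k)$. By (\ref{eq:chain}) and
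Lemma~\ref{lem:comp}(b), $S$ is a component of every $\Via(J_k)$ and every
$\Via(M_i)$, always with the same rules, cores and conditions. Let $X$ be the
minimal model which $\sigma$ selects for these cores. Then $f(J_k)\cap S=X$ for
all $k$, so that
\[
\True{M_0}\cap S=\Pot{M_0}\cap S=X .
\]
The conditions of $R_S$ are true in $M$ and hence in every $M_i$. So $S$ is
never open, and $\Pot M\cap S=X$. Finally, $\True M\cap S$ is a subset of $X$
which satisfies the cores of $R_S$, because their conditions are true and
$\True M\models P^{\Pot M}$. By minimality, $\True M\cap S=X$.

\medskip\noindent\textbf{III. All rules of an open component $S$ of $R$ are
live.}
As the step leaves $M$ unchanged, $\Heads(R_S)\subseteq\Pot M$. The condition of
a rule of $R_S$ is not false. Its positive body atoms in $S$ belong to
$\Heads(R_S)$, since $R$ is derivable. So its body is not false.

\medskip\noindent\textbf{IV. Verification.}
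Every live rule belongs to $R$. If its component is open, then its whole head
is in $\Pot M$. If its component is settled, then its body is true by II, and
its head meets $\True M$. Hence $\Pot M\models P^{\True M}$, and L1 holds.

Let $\emptyset\neq U\subseteq\Undef M$. As $U\subseteq\Heads(R)$, a listing of
$R$ has a first rule whose head meets $U$. The positive body of this rule misses
$U$, so UF2 fails. Its component is open by II, so UF1 fails by III. This
proves L2.

By II, every undefined atom lies in an open component $S$ of $R$. By III we have
$R_S\subseteq\Live(M)\subseteq R$. So $S$ is a component of $\Live(M)$ with the
same rules and conditions, one of which is undefined. This proves L3.
\ebox

\subsection{QUERY ANSWERING}

A set $W\subseteq V$ is a \emph{splitting set} \cite{LT94} if every rule whose
head meets $W$ has all its atoms in $W$. These rules form the \emph{bottom} of
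$P$, a program over $W$, and the other rules form the \emph{top}. Under partial
stable semantics the top can destroy all models of the bottom, for instance by
containing the program of Example~\ref{ex:three}. Under local stability it
destroys none, so a query about $W$ can be answered from the bottom alone.

\begin{corollary}
Let $W$ be a splitting set of a finite program $P$. The locally stable models
of the bottom are exactly the restrictions to $W$ of the locally stable models
of $P$.
\end{corollary}

\begin{proof}
Each of L1--L3 divides into the same requirement for the bottom and a
requirement which mentions no bottom rule. Being a partial model is checked
rule by rule. Since the heads of top rules miss $W$, a partial model $M$ is
founded if and only if its restriction is founded for the bottom and no proper
subset of $\True M$ containing $\True M\cap W$ satisfies the reduct of the top
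by $\Pot M$. If $U$ is strongly unfounded, then so is $U\cap W$. Hence L2 need
only be checked for subsets of $W$ and for subsets of $V-W$. For L3, no edge
enters $W$ from outside, so the components inside $W$ are determined by the
bottom and the others by the top.

In particular, restrictions are locally stable. Conversely, let $N$ be a
locally stable model of the bottom. Replace the bottom by the rules $a\IF$ for
$a\in\True N$ and $a\IF\naf a$ for $a\in\Undef N$. Their only locally stable
model is $N$. The modified program has a locally stable model $M$ by
Theorem~\ref{thm:exist}. It restricts to $N$ and meets the requirements for the
top. So it is a locally stable model of $P$.
\end{proof}

\section{COMPLEXITY}
\label{sec:complexity}

We now show that the appeal to Sperner's lemma cannot be replaced by anything
computationally cheaper.

\begin{theorem}
\label{thm:complexity}
Consider the problems of finding a locally stable model and of finding a locally
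correct interpretation of a finite program. Each of them is
\begin{enumerate}
\item[(a)] solvable in polynomial time for normal programs,
\item[(b)] $\PPAD$-complete for head-cycle-free programs, and
\item[(c)] $\PPAD^{\NP}$-complete for arbitrary programs.
\end{enumerate}
\end{theorem}

Part (a) is known, as the well-founded model solves both problems
\cite{VRS91,Prz90}. By Proposition~\ref{prop:basic}(b), it suffices to prove the
upper bounds for local stability and the lower bounds for local correctness.
This is done in Propositions~\ref{prop:upper} and~\ref{prop:lower}.

\subsection{UPPER BOUNDS}

\begin{proposition}
\label{prop:upper}
Finding a locally stable model of a finite program is in $\PPAD^{\NP}$. For
head-cycle-free programs it is in $\PPAD$.
\end{proposition}

\begin{proof}
The proof of Theorem~\ref{thm:exist} solves one instance of Sperner's lemma.
The colouring and the construction of $M$ from a solution take polynomial time,
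apart from one subroutine: given a positive program and a model $X$, find a
minimal model included in $X$. Run deterministically on a sorted list of rules
with $X=V$, the subroutine also serves as $\sigma$.

With an $\NP$ oracle, we go through the atoms of $X$ and fix each to false
whenever some model within $X$ still agrees with the choices made. This gives a
reduction to $\Sperner^{\NP}$.

For the second claim, delete the rules whose bodies are not included in $X$ and
the head atoms outside $X$. Any minimal model of the resulting program is as
required. If $P$ is head-cycle-free, then so are all positive programs arising
in this way. A minimal model of a positive head-cycle-free program with
non-empty heads can be found in polynomial time \cite{BP97}. So no oracle is
needed.
\end{proof}

\subsection{GATES}

We build programs from three kinds of \emph{gates}. Each gate has head atoms of
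its own and reads other atoms only through negative literals. Hence the graph
of the program has no edges between different gates, even if the gates are
wired in cycles. Throughout, $M$ is an arbitrary locally correct interpretation
of the whole program.

\medskip\noindent\textbf{Boolean gates.}
A \textsc{nand} gate consists of the rules $z\IF\naf x_1;\ \dots;\ z\IF\naf x_m$.
If some $x_i$ is false, then $z$ is true by C1. If all $x_i$ are true, then $z$
is false by C2. The case $m=1$ is negation. Negating the inputs gives an
\textsc{or} which is true if some input is true and false if all are false.
Negating the output gives the dual \textsc{and}. Thus every Boolean circuit is
evaluated correctly on defined inputs.

For a circuit of \textsc{and} and \textsc{or} gates, induction gives more. The
output is true if the circuit yields $1$ when undefined inputs are read as $0$.
It is false if the circuit yields $0$ when they are read as $1$. The usual
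counting recurrence therefore provides, for any $\theta$, a \emph{threshold
circuit} of polynomial size. Its output is true if at least $\theta$ inputs are
true, and false if fewer than $\theta$ inputs are non-false.

\medskip\noindent\textbf{Splitters.}
A \emph{splitter} with input $x$ and outputs $y$ and $y'$ consists of
\begin{equation}
\label{eq:splitter}
\bar x\IF\naf x;\qquad y\IF\naf\bar x;\qquad z\IF\naf x;\qquad
y\lor z\IF;\qquad y'\IF\naf z .
\end{equation}
In a \emph{chain} of splitters, the output $y'$ of each is the input of the
next. We call the outputs $y$ the \emph{copies} of the input $x$ of the first
splitter.

\begin{lemma}
\label{lem:copies}
If $x$ is defined, then all its copies have the value of $x$. In any case, at
most one copy is undefined.
\end{lemma}

\begin{proof}
Consider one splitter. The set $\{y,z\}$ is a component. If $x$ is true, then
$\bar x$ is false, and the cores with true conditions are $y\IF$ and
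$y\lor z\IF$. By C2, $y$ is true and $z$ is false, so $y'$ is true.
Symmetrically, both outputs are false if $x$ is false. The first claim follows
by induction along the chain.

If $y$ is undefined, then $z$ is true by C1, and $y'$ is false. So all copies
after an undefined one are false.
\end{proof}

\noindent\textbf{SAT gates.}
For a set of clauses $D(b,w)$, let $\bar b_i$ be the output of a negation gate
applied to $b_i$. Take a new atom $s$ and, for each variable $w_j$, the rules
\[
w_j\lor\bar w_j\IF;\qquad s\IF w_j,\bar w_j;\qquad
w_j\IF s;\qquad \bar w_j\IF s .
\]
For each clause, add a rule with head $s$. The literals $w_j$, $\neg w_j$,
$b_i$ and $\neg b_i$ of the clause contribute $\bar w_j$, $w_j$, $\naf b_i$ and
$\naf\bar b_i$, respectively, to its body. The atoms $s$, $w_j$ and $\bar w_j$
form one component $S$. If the inputs are defined, then the models of the cores
with true conditions are $S$ itself and the subsets of $S-\{s\}$ encoding
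satisfying assignments. By C2, $s$ is false if there is a satisfying assignment
and true otherwise. So the negation of $s$ is the required output.

\subsection{LOWER BOUNDS}

Without SAT gates, the next result also follows from the $\PPAD$-hardness of
\textsc{Pure-Circuit} \cite{DFHM24}, since the splitter meets the specification
of \textsc{purify}. We give the full reduction, adapted from that paper, in
order to cover SAT gates.

\begin{proposition}
\label{prop:lower}
From an instance of $\Sperner^{\NP}$ one can construct in polynomial time a
program such that a solution can be read off from each of its locally correct
interpretations. For an instance of \Sperner, the program consists of
\textsc{nand} gates and splitters, and so it is head-cycle-free.
\end{proposition}

\begin{proof}
Let the grid have dimension $n$, and put $\beta=7n$ and $K=15\beta n+1$. The
program has $\beta$ distinguished atoms $u_{i,j}$, where $1\leq i\leq n$ and
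$1\leq j\leq 7$. It consists of three stages, wired in a cycle.
\begin{enumerate}
\item
A chain of splitters produces copies $u^1_{i,j},\dots,u^K_{i,j}$ of each
$u_{i,j}$.
\item
For each $k\leq K$, a circuit forms the point $x^k$ whose $i$th coordinate is
the number of true atoms among $u^k_{i,1},\dots,u^k_{i,7}$, and computes its
colour. Its outputs are $c^k_1,\dots,c^k_n$ and $d^k$. Here $c^k_i$ says that
the colour is $i$, and $d^k$ says that the colour is not $0$.
\item
The atom $u_{i,j}$ is the output of a threshold circuit with the inputs
$c^1_i,\dots,c^K_i,d^1,\dots,d^K$ and the threshold $\theta_j=K+2\beta(j-4)$.
\end{enumerate}
Fix a locally correct interpretation. Call $k$ \emph{good} if all atoms
$u^k_{i,j}$ are defined. By Lemma~\ref{lem:copies}, the number $g$ of good
indices is at least $K-\beta$. For good $k$, the outputs of stage 2 are defined
and correct. We show that the points $x^k$ with good $k$ contain a solution.

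\medskip\noindent\textbf{I. The good points are close to each other.}
Fix $i$. Let $l$ and $h$ be the numbers of true and of non-false atoms among the
$2K$ inputs in stage 3. Then $h-l\leq 2\beta$. The atom $u_{i,j}$ can be
undefined only if $l<\theta_j\leq h$. As the thresholds are $2\beta$ apart, this
happens for at most one $j$. The other atoms $u_{i,j}$ agree with all their
copies. So the $i$th coordinates of two good points differ by at most $1$.

\medskip\noindent\textbf{II. The good points carry all colours.}
Let $m_c$ be the number of good indices $k$ for which $x^k$ has colour $c$. Fix
$i\geq 1$. The good indices contribute $m_i+g-m_0$ true inputs, and their other
inputs are false. The remaining indices contribute $2(K-g)$ inputs. Hence
\[
l\ \geq\ K-\beta+m_i-m_0
\qquad\text{and}\qquad
h\ \leq\ K+\beta+m_i-m_0 .
\]
All thresholds lie between $K-6\beta$ and $K+6\beta$. Suppose that
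$m_i-m_0>7\beta$. Then all $u_{i,j}$ are true, and every good point has $i$th
coordinate $7$. By validity no such point has colour $i$. So $m_i=0$, a
contradiction. Suppose that $m_0-m_i>7\beta$. Then all $u_{i,j}$ are false, and
every good point has $i$th coordinate $0$. So $m_0=0$, again a contradiction.

Thus any two of $m_0,\dots,m_n$ differ by at most $14\beta$. If one of them
were $0$, we would have $g\leq 14\beta n<K-\beta$. So every colour occurs. The
points and their colours can be read from the interpretation.
\end{proof}

This completes the proof of Theorem~\ref{thm:complexity}. Since a solver for
normal programs amounts to an $\NP$ oracle, the theorem delimits what the core
engine of \cite{JNSSY} can achieve.

\begin{corollary}
Locally correct interpretations of all finite programs can be found in
polynomial time with an $\NP$ oracle if and only if all problems in
$\PPAD^{\NP}$ can be solved in this way.
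\end{corollary}

\subsection{CONSEQUENCES FOR PARTIAL STABLE MODELS}

Call $P$ a \emph{case program} if each of its rules with more than one head atom
is a fact $y\lor z\IF$ of the following kind. For some atoms $x$ and $\bar x$,
the other rules with $y$ or $z$ in the head are exactly $y\IF\naf\bar x$ and
$z\IF\naf x$, and the only rule with $\bar x$ in the head is $\bar x\IF\naf x$.
Such a fact merely says that one of the two cases for $x$ obtains. Case programs
are head-cycle-free.

\begin{theorem}
\label{thm:case}
Every finite case program has a partial stable model, and finding one is
$\PPAD$-complete.
\end{theorem}

\begin{proof}
Programs built from \textsc{nand} gates and splitters are case programs. By the
preceding results, it therefore suffices to show that every locally stable model
$M$ of a case program is partial stable.

Let $U\subseteq\Undef M$ be unfounded, and suppose that $U$ meets the head of a
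fact $y\lor z\IF$. If $x$ were defined, then C2 would make $\bar x$, and in turn
$y$ and $z$, defined. So $x$ is undefined. By foundedness $\bar x$ is not true.
Hence $y\IF\naf\bar x$ and $z\IF\naf x$ are both live. One of them has its head
in $U$ and satisfies none of UF1--UF3, a contradiction.

So only normal rules have heads meeting $U$, and $U$ is strongly unfounded. It
is empty by L2, and Lemma~\ref{lem:psm} applies.
\end{proof}

\section{UNFOLDING LOCAL STABILITY}
\label{sec:unfold}

Locally stable models can be computed with existing systems. As in
\cite{JNSSY}, a new atom $a^\bullet$ expresses that $a$ is not false, and the
notation extends to sets of atoms. A constraint $\IF L$ abbreviates
$q\IF\naf q,L$ for a new atom $q$. Fix a head atom $h(r)$ of each rule $r$. The
translation of $P$ contains the following rules for all $a\in V$ and all rules
$r=A\IF B,\naf C$ of $P$:
\[
\begin{array}{ll}
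\text{T1:} & A\IF B,\naf C^\bullet \\[2pt]
\text{T2:} & a^\bullet\IF a;\qquad \hat a\IF\naf a^\bullet \\[2pt]
\text{T3:} & l_r\IF B^\bullet,\naf C;\qquad
             c^\bullet\IF l_r,\naf\hat c\ \ (c\in A);\qquad
             \IF l_r,\naf A^\bullet \\[2pt]
\text{T4:} & u_a\IF a^\bullet,\naf a;\qquad p_{a,a}\IF;\qquad
             p_{a,c}\IF p_{a,b},l_r\ \ (b\in A\cup B,\ c\in A) \\[2pt]
\text{T5:} & o_r\IF l_r,u_c\ \ (c\in C);\qquad
             o_r\IF l_r,u_b,\naf p_{h(r),b}\ \ (b\in B) \\[2pt]
\text{T6:} & e_a\IF o_r,p_{a,h(r)},p_{h(r),a};\qquad \IF u_a,\naf e_a .
\end{array}
\]

\begin{theorem}
The locally stable models of a finite program are in one-to-one correspondence
with the stable models of its translation. The translation is computable in
polynomial time, does not increase the number of disjunctive rules, and
preserves head-cycle-freeness.
\end{theorem}

\begin{proof}
Consider T1--T3 first. For a candidate model $N$, put $X=N\cap V$ and
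$Y=\{a\mid a^\bullet\in N\}$. Stability forces $\hat a\in N$ exactly for
$a\notin Y$. Apart from the constraints, the reduct then consists of $P^Y$ and
of normal positive rules with heads outside $V$. These rules derive $a^\bullet$
exactly for the atoms in the least set $Z\supseteq X$ which is \emph{closed} in
the following sense: $A\cap Y\subseteq Z$ for every rule with $B\subseteq Z$ and
$C\cap X=\emptyset$. The constraints say that $Y\models P^X$. So the stable
models of T1--T3 correspond one-to-one to the pairs $(X,Y)$ such that $X$ is a
minimal model of $P^Y$, $Y\models P^X$, and $Z=Y$.

For such a pair $X\subseteq Y$, so it describes a partial interpretation $M$.
The first two properties are L1. For $U\subseteq Y-X$, the set $Y-U$ is closed
if and only if $U$ is strongly unfounded. So the third property is L2.

Without their constraints, T4--T6 are stratified and define only new atoms. They
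extend each of these models in exactly one way. In the extension, $l_r$ says
that $r$ is live, $u_a$ that $a$ is undefined, and $p_{a,b}$ that $b$ is
reachable from $a$ in the graph of $\Live(M)$. A positive body atom $b$ of a
live rule $r$ is outside the component of $h(r)$ exactly when $p_{h(r),b}$ is
false. Thus $o_r$ says that $r$ is live with an undefined condition, and the
constraints in T6 express L3.

Finally, only T1 contains disjunctions, and a positive cycle through an atom of
$V$ uses only rules of T1.
\end{proof}

Shifting turns a head-cycle-free program into a normal program with the same
stable models \cite{BD94}. For this class, one call to the core engine thus
returns a locally stable model, and by Theorem~\ref{thm:exist} the call never
fails.

\section{INFINITE PROGRAMS}
\label{sec:infinite}

The unfolding of partiality in \cite{JNSSY} also covers programs with function
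symbols, which stand for their infinite ground instantiations. Conditions C1 and
C2 make sense for these programs, too. Every partial stable model satisfies
them. Indeed, for a component $S$ as in C2, the set $S\cap\Undef M$ is unfounded
by the argument of Proposition~\ref{prop:basic}(a), and minimality follows as in
part (b). Hence normal programs of any size have locally correct
interpretations. A single disjunctive rule can destroy this guarantee.

\begin{theorem}
\label{thm:infinite}
The ground instantiation of the following program has no locally correct
interpretation. Here $I$ and $K$ are variables, $0$ is a constant, and $s$ is a
function symbol.
\[
\begin{array}{lll}
\bar x(I)\IF\naf x(I); & y(I)\IF\naf\bar x(I); & z(I)\IF\naf x(I);\\[2pt]
y(I)\lor z(I)\IF; & x(s(I))\IF\naf z(I); & c(I,0)\IF y(I);\\[2pt]
c(I,s(K))\IF c(s(I),K);\quad & t(I)\IF c(I,K);\quad & x(0)\IF\naf t(I).
\end{array}
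\]
\end{theorem}

\begin{proof}
Identify ground terms with natural numbers. The components are the pairs
$\{y(i),z(i)\}$ and singletons. Assume that a locally correct interpretation
exists. The first five rules form an infinite chain of splitters whose copies of
$x(0)$ are $y(0),y(1),\dots$, and the proof of Lemma~\ref{lem:copies} applies to
it. By C2 and induction on $k$, the atom $c(i,k)$ has the value of $y(i+k)$
whenever the latter is defined. So $t(i)$ is true by C1 if some $y(j)$ with
$j\geq i$ is true. It is false by C2 if all these atoms are false.

Suppose that infinitely many copies are true. Then every $t(i)$ is true, and
$x(0)$ is false by C2. So all copies are false, a contradiction.

Suppose that only finitely many copies are true. As at most one is undefined,
all copies from some index $i$ onwards are false. Then $t(i)$ is false, and
$x(0)$ is true by C1. So all copies are true, a contradiction.
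\end{proof}

The atom $x(0)$ asserts that only finitely many of its own copies are true. This
is a liar sentence which cannot be left undefined, since one undefined copy does
not affect what it asserts. The example has atoms with infinitely many rules,
and some such infinity is unavoidable.

\begin{proposition}
If every component of a possibly infinite program has only finitely many rules,
then the program has a locally correct interpretation.
\end{proposition}

\begin{proof}
Each instance of C1 or C2 constrains finitely many atoms. Finitely many
instances concern finitely many components. The rules of these components form a
finite program, in which they remain components by Lemma~\ref{lem:comp}(b). By
Theorem~\ref{thm:exist} and Proposition~\ref{prop:basic}(b), the instances can be
satisfied together. The claim follows from the compactness of the space of
three-valued assignments.
\end{proof}

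\section{CONCLUSIONS}
\label{sec:conclusions}

For finite ground programs with non-empty heads, partiality and disjunction can
be combined without losing the existence of models. Locally stable models do so
while keeping true atoms founded and agreeing with the established semantics on
normal and stratified programs. The price is that model finding becomes a
Brouwer fixed-point problem, relative to an $\NP$ oracle when head cycles are
allowed. Every locally correct semantics that guarantees a model pays at least
this price. For programs with function symbols there is no such semantics.

Two questions remain open. Our translation into total stable models is
polynomial, but unlike that of \cite{JNSSY} it is neither linear nor modular,
and we do not know whether it can be made so. We also do not know how far L3 can
be strengthened towards partial stability inside a component before existence is
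lost.

\end{document}
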